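# Job Dispatching with Private Feedback: A Cube-Root Law for Many Dispatchers

Claude

*Autonomous unpublished manuscript*

## Abstract

When several dispatchers share a set of servers, each one typically sees only its own jobs. Choudhury, Joshi, Wang and Shakkottai argued from simulations that such partial information is of limited use, and took weighted random routing as the target of learning. We determine how much this information is worth.

Consider $N$ equal dispatchers and a fixed set of heterogeneous exponential servers at load $1-\epsilon$. We prove that the smallest achievable mean number of jobs exceeds that of a single pooled server by $\Theta(\min\{N^{1/3},1/\epsilon\})$, uniformly in $N$ and $\epsilon\le 1/2$. In heavy traffic, complete resource pooling is possible if and only if $N\epsilon^3\to0$. Weighted random routing is asymptotically optimal among all policies if and only if $N\epsilon^3\to\infty$. The lower bounds allow known parameters, shared randomness and unlimited memory. The matching policy sends no messages, never sees a queue length, and knows neither the service rates nor the load. All results extend to unequal dispatchers and to cross traffic.

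## 1 Introduction

A dispatcher that sees all queue lengths can make parallel servers behave in heavy traffic like one server with their combined speed. This is called complete resource pooling. A dispatcher that routes at random loses a constant factor, which equals the number of servers when the servers are identical.

Many systems lie between these extremes. Their servers are shared by many dispatchers, and each dispatcher learns only when its own jobs start and finish. This setting motivates the work of Choudhury et al. [1], who show how to learn the optimal weighted random routing (OWR) policy when the service rates are unknown. They justify this benchmark by simulating shortest-queue rules that count only the dispatcher's own jobs. They also conjecture that OWR becomes more competitive as cross traffic grows.

This leaves open what the best policy can achieve with such feedback, and therefore whether OWR is the right policy to learn.

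### 1.1 Main Contributions and Organization

We answer both questions for arbitrary dispatcher rates $\lambda_1,\dots,\lambda_N$. Normalize the total service rate to one, and define the *feedback scale* $L$ by

$$
L\,\phi(L^2)=1,\qquad\text{where}\quad \phi(\tau)=\sum_{u=1}^N\lambda_u\min\{1,\lambda_u\tau\}. \tag{1}
$$

Up to a constant, $\phi(\tau)$ is the rate of jobs whose dispatcher sent another job in the last $\tau$ time units. In time $w^2$, service noise creates an imbalance of order $w$ between the queues. About $w^2\phi(w^2)$ jobs can react to it. The scale $L$ is the smallest imbalance that these jobs can repair.

Our results are as follows.

1. **The optimal delay.** The best policy holds $\Theta(\min\{L,1/\epsilon\})$ more jobs than a pooled server (Theorems 1 and 3). For $N$ equal dispatchers, $L\asymp N^{1/3}$.
2. **When OWR is the right benchmark.** In heavy traffic, OWR is asymptotically optimal if and only if $\epsilon L\to\infty$ (Theorem 2).
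3. **Finished jobs matter.** With $N$ equal dispatchers, every rule that uses only a dispatcher's unfinished jobs has excess $\Omega(\min\{N^{1/2},1/\epsilon\})$ (Theorem 1). This includes the partial-information rules simulated in [1].

For one dispatcher of rate $\lambda_1$ amid cross traffic, $L=1/\lambda_1$. In heavy traffic its feedback is worthless when $\lambda_1\ll\epsilon$, and gives complete pooling when $\lambda_1\gg\epsilon$. This is a precise form of the conjecture in [1].

Section 2 gives the model. Section 3 establishes the limits that hold even with known service rates. Section 4 presents our policy and Section 5 analyzes it. The appendices contain the remaining proofs.

### 1.2 Related Work

Pooling under join-the-shortest-queue goes back to Foschini and Salz [2]. We use the relation between excess workload and unused service from the drift method of Eryilmaz and Srikant [3]. Mitzenmacher [4] studied stale queue lengths. Gamarnik, Tsitsiklis and Zubeldia [5] proved lower bounds under memory and message constraints in the many-server limit.

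The closest result for several dispatchers is that of Zhou, Shroff and Wierman [6]. They prove heavy-traffic optimality for a fixed number of dispatchers that receive occasional queue-length reports. We use no such reports, and we find the optimal dependence on the number and sizes of the dispatchers.

The idea that a small fraction of informed jobs can balance the queues appears in Banerjee, Budhiraja and Estevez [7]. He, Yang and Yu [8] tune this fraction to a traveling delay. In those models the fraction is a design choice. In ours, both the amount and the age of the information are limited by the dispatchers' own traffic. The averaging step in Appendix A.1 is related to Rolski's proof that fluctuating arrival rates increase delay [9].

Work on unknown service rates, such as [1, 10], measures regret against a prescribed dispatching rule. We study the best long-run delay over all rules.

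## 2 Problem Formulation

### 2.1 System Model, Arrivals and Departures

We use a continuous-time version of the model in [1]. There are $K\ge2$ first-come-first-served (FCFS) servers, initially empty, with speeds $\mu_j>0$ and $\sum_j\mu_j=1$. Job sizes are independent exponential variables of mean one and are unknown at arrival.

Dispatcher $u\in\{1,\dots,N\}$ receives a Poisson stream of rate $\lambda_u>0$. It assigns each job to a server immediately and irrevocably. Server $j$ may also receive Poisson cross traffic of rate $\lambda_0\mu_j\ge0$, as in the experiments of [1]. The total load is

$$\lambda=\lambda_0+\sum_{u\ge1}\lambda_u=1-\epsilon,\qquad 0<\epsilon\le\tfrac12 .$$

Let $Q_j(t)$ be the number of jobs at server $j$, and let $Q=\sum_jQ_j$. Unless stated otherwise, constants $c,C$ depend only on $\boldsymbol\mu$ and may change from line to line.

The function $\phi$ is nondecreasing, concave and at most one. Hence $L\ge1$, and $\phi(a\tau)\le a\phi(\tau)$ for $a\ge1$. Considering the cases $\lambda_u\tau\ge1$ and $\lambda_u\tau<1$ also gives

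$$\lambda_u\le\max\{\phi(\tau),1/\tau\}\qquad(u\ge1). \tag{2}$$

### 2.2 Information Available to the Dispatchers

All policies may use the system parameters, a common clock, and a random seed containing shared and private randomness.

**Definition 1 (Policy classes).**

- In a *private* policy, a dispatcher observes only the arrival, service-start and departure times of its own jobs.
- In an *extended* policy, a dispatcher knows the history of the whole system up to the last moment at which one of its earlier jobs was present.
- An extended policy is *forgetful* if a dispatcher with no job in the system routes using only the seed and its own arrival times.

Every private policy is extended. Extended policies also cover servers that attach queue lengths to their replies. Any rule based on the dispatcher's own queue counts is forgetful.

### 2.3 Measuring Performance

A pooled server of speed one holds $\lambda/\epsilon$ jobs on average.

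**Definition 2 (Excess).** The cost and the excess of a policy $\mathcal P$ are

$$\bar Q_{\mathcal P}=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt,\qquad \Psi_{\mathcal P}=\bar Q_{\mathcal P}-\frac\lambda\epsilon .$$

Let $\mathrm{OPT}$ be the infimum of the cost over private policies. The cost of optimal weighted random routing is

$$\mathrm{OWR}=\min\Big\{\sum_j\frac{x_j}{\mu_j-x_j}\;:\;\lambda_0\mu_j\le x_j<\mu_j,\ \sum_jx_j=\lambda\Big\}\le\frac K\epsilon .$$

## 3 Limits of Dispatching for Known Service Rates

**Theorem 1 (Lower bound).** Every extended policy satisfies $\Psi_{\mathcal P}\ge c\min\{L,1/\epsilon\}$. Every forgetful policy satisfies $\Psi_{\mathcal P}\ge c\min\{L_1,1/\epsilon\}$, where $L_1\phi(L_1)=1$.

For $N$ equal dispatchers without cross traffic, $L\asymp N^{1/3}$ and $L_1\asymp N^{1/2}$.

**Theorem 2 (Optimality of random routing).** Fix $\boldsymbol\mu$ and consider a sequence of systems with $\epsilon\to0$.

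(a) If $\epsilon L\to\infty$, then $\mathrm{OPT}/\mathrm{OWR}\to1$. This remains true if extended policies are allowed.

(b) If $\epsilon L$ stays bounded, then $\limsup\mathrm{OPT}/\mathrm{OWR}<1$.

Theorem 2 is proved in Appendix A.

### 3.1 Coupling with the Pooled Server

Let $A$ be the total arrival process. Let $S$ be an independent rate-one Poisson process of service epochs. Each epoch independently receives label $j$ with probability $\mu_j$, and then removes a job from server $j$ if one is present. Write $A_j$ and $S_j$ for the arrivals and epochs of server $j$.

Extend $A$ and $S$ to the whole line, and let $Q^\circ$ be the stationary M/M/1 queue that they drive. Fix $t$ and put $\zeta=\sup\{s\le t:Q^\circ(s)=0\}$. If $\zeta>0$, then

$$Q(t)\ge Q(\zeta-)+(A-S)[\zeta,t]=Q(\zeta-)+Q^\circ(t). \tag{3}$$

As $t\to\infty$, $\zeta\to\infty$ in probability. We may therefore ignore the initial period, and it suffices to bound $\mathbb EQ(\zeta-)$ from below.

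The time $\zeta$ is independent of the labels of the epochs and of the owners of the jobs. By reversibility and the strong Markov property, $Q^\circ$ read backward from $\zeta-$ is an M/M/1 queue $\tilde Q$ started empty. Its upward steps are used service epochs, and form a Poisson process of rate $\lambda$. Its downward steps are arrivals, and are contained in a Poisson process of rate one.

Unused epochs occur at rate one on the zero set of $\tilde Q$. Their mean number up to time $v$ is $\mathbb E\tilde Q(v)+\epsilon v$. Doob's inequality therefore gives, for $1\le w\le1/\epsilon$,

$$\mathbb E\sup_{v\le2w^2}\big|(S-A)[\zeta-v,\zeta)\big|\le Cw. \tag{4}$$

### 3.2 Proof of the Lower Bound (Theorem 1)

Let $w=\delta\min\{L,1/\epsilon\}$ for a small constant $\delta$. In the forgetful case, replace $L$ by $L_1$. Suppose first that $w$ exceeds a large constant $w_0$. Put $I=[\zeta-w^2,\zeta)$ and $I'=[\zeta-2w^2,\zeta)$.

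**Service noise creates an imbalance.** Let $\mathcal H$ contain the seed, all arrivals with their owners, the destinations of the cross traffic, all epoch times, and the labels of the epochs before $I$. Given $\mathcal H$, the count $S_1(I)$ is binomial with parameters $S(I)$ and $\mu_1$.

Call a job arriving in $I$ *informed* if an earlier job of its dispatcher was present at some earlier time in $I$. In the forgetful case, call it informed only if such a job is present when it arrives. Let $R$ be the number of informed jobs.

The destination that a job would receive if it were uninformed is $\mathcal H$-measurable. So there is an $\mathcal H$-measurable $B$ with $|A_1(I)-B|\le R$. We have

$$Q_1(\zeta-)\ge(A_1-S_1)(I),\qquad \sum_{j\ne1}Q_j(\zeta-)\ge(A-S)(I)-(A_1-S_1)(I).$$

It follows that

$$Q(\zeta-)\ge|B-S_1(I)|-|(A-S)(I)|-R. \tag{5}$$

Let $\mathcal E_1\in\mathcal H$ be the event that $S(I)\ge w^2/4$ and that the supremum in (4) is at most $C_1w$. For large $C_1$ and $w_0$, it has probability at least $1/2$. On $\mathcal E_1$, the conditional variance of $S_1(I)$ is at least $cw^2$. By the Berry–Esseen theorem, there is a constant $\kappa>0$ such that

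$$\mathbb P\big(\mathcal E_1,\ |B-S_1(I)|\ge(C_1+2)w\big)\ge3\kappa .$$

On this event, (5) shows that $Q(\zeta-)\ge w$ or $R>w$.

**Few jobs are informed.** Put $h=8(C_1+1)w/\mu_{\min}$, which is at most $w^2$ for large $w_0$. Let $\mathcal E_2$ be the event that every subinterval of $I'$ of length $h$ contains at most $4h$ arrivals and more than $(C_1+1)w$ epochs of each server. Chernoff bounds on a grid of mesh $h/2$ give $\mathbb P(\mathcal E_2^c)\le\kappa$ for large $w_0$.

Suppose that $\mathcal E_1\cap\mathcal E_2$ holds and $Q(\zeta-)<w$. Then $Q\le(C_1+1)w$ throughout $I'$. By FCFS, no job present during $I$ is older than $h$. Every informed job thus has a predecessor in $I'$ from the same dispatcher. In the forgetful case, that predecessor arrived at most $h$ earlier.

Let $R'$ count the jobs in $I$ that have such a predecessor. Given all arrival times, epochs and labels, the owners are independent, with probabilities $\lambda_u/\lambda\le2\lambda_u$. Hence

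$$\mathbb E[R';\mathcal E_2]\le Cw^2\phi(w^2)\le Cw^2/L\le C\delta w .$$

In the forgetful case the bound is $Cw^2\phi(w)\le Cw^2/L_1\le C\delta w$. Choose $\delta$ so that $\mathbb P(R'>w,\mathcal E_2)\le\kappa$. Then $\mathbb P(Q(\zeta-)\ge w)\ge\kappa$, and (3) gives $\Psi_{\mathcal P}\ge\kappa w$.

**The case $w\le w_0$.** A constant lower bound suffices. With probability $\lambda/(1+\lambda)\ge1/3$, the last event before $\zeta$ is an epoch that empties the pooled queue. The real system is nonempty just before this epoch. The label of the epoch empties it with probability at most $\mu_{\max}$. Thus $\Psi_{\mathcal P}\ge(1-\mu_{\max})/3$. ∎

## 4 Proposed Job Dispatching Policy for Unknown Service Rates

### 4.1 The Need for Memory

Take $N$ equal dispatchers with $\epsilon^{-2}\ll N\ll\epsilon^{-3}$. By Theorem 1, every forgetful policy loses a constant factor against the pooled server.

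The reason is that a job stays in a queue of length $w$ for a time of order $w$, while what it reveals stays valid for a time of order $w^2$. Our policy therefore reuses the response times of finished jobs. A single response time does not show whether a queue is short relative to the others, so the policy compares it with a random threshold.

### 4.2 A Scout-and-Follow Policy

Let $\ell_k=16^kL$ for $k\ge0$. As in [1], dispatcher $u$ estimates $\mu_j$ by the reciprocal $\hat\mu_{uj}$ of the mean service time of its completed jobs at server $j$. The estimate is one before the first sample.

**Algorithm 1.** When a job arrives at dispatcher $u$ at time $t$:

1. Draw a *default server*. With probability $(1+t)^{-1/2}$ it is uniform. Otherwise it is $j$ with probability proportional to $\hat\mu_{uj}$.
2. With probability $1/2$, call the job a *scout* and send it to its default server.
3. Otherwise call it a *follower*. Draw a *level* $k\ge0$ with probability $2^{-k-1}$. Find the latest scout of $u$ that arrived in $[t-\ell_k-L^2,\ t-\ell_k)$.
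4. If that scout exists and had response time at most $\ell_k$, send the follower to the scout's server. Otherwise send it to its default server.

The scout is more than $\ell_k$ old, so the test in step 4 uses only past observations. The only tuning parameter is $L$.

## 5 Delay Analysis

**Theorem 3 (Upper bound).** Algorithm 1 satisfies $\Psi\le C\min\{L,1/\epsilon\}$.

Together with Theorem 1, this gives

$$\mathrm{OPT}=\frac\lambda\epsilon+\Theta\Big(\min\Big\{L,\frac1\epsilon\Big\}\Big).$$

In particular, as $\epsilon\to0$, we have $\epsilon\,\mathrm{OPT}\to1$ if and only if $\epsilon L\to0$.

### 5.1 Input Streams That Do Not Depend on the Queues

Let $V_j(t)$ be the remaining work at server $j$, taken left-continuous, and let $V=\sum_jV_j$. By memorylessness, $\mathbb EV(t)=\mathbb EQ(t)$. Let $U(t)=\sum_j\mu_j\mathbf 1\{V_j(t)=0\}$ be the unused capacity. Extend the marked arrival process to the whole line. Let $V^\circ$ be the stationary workload of a speed-one server that receives all jobs. Then

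$$\mathbb P(V^\circ(t)\le y)=1-\lambda e^{-\epsilon y}\le\epsilon(1+y). \tag{6}$$

Generate each default server from an independent uniform mark, by inverting its distribution function. Put $\eta=\mu_{\min}/8$, and split $[0,1]$ into consecutive intervals of lengths $\mu_1,\dots,\mu_K$. A job has *type* $j$ if its mark lies in the $j$th interval at distance more than $\eta\epsilon\mu_j$ from both ends. Otherwise it has type $0$. The type probabilities are

$$p_j=(1-2\eta\epsilon)\mu_j,\qquad p_0=2\eta\epsilon .$$

The type of a cross-traffic job is its server.

**Lemma 1 (Learning time).** There is a random time $\sigma\ge0$, with all moments finite, after which $V^\circ\le V$ and every dispatched job of type $j\ge1$ has default server $j$.

Call a follower *linked* if its window in step 3 contains a scout of the two-sided process. For an interval $I$, define the following amounts of work arriving in $I$:

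- $X_j(I)$ is the work of all type-$j$ jobs, and $X=\sum_{j=0}^KX_j$.
- $X'_j(I)$ is the work of type-$j$ scouts and cross traffic, for $j\ge1$.
- $Y_{kij}(I)$ is the work of linked followers of level $k$ and type $i$ whose scout has type $j$.

These streams are stationary and do not depend on the queues. For $j\ge1$, the rate of $X_j$ lies between $(\lambda-2\eta\epsilon)\mu_j$ and $\lambda\mu_j$, and the rate of $X_j'$ is at least $\mu_j/8$. The rate of $X_0$ is at most $2\eta\epsilon$. The rate of $Y_{kij}$ is $\beta_kp_ip_j$, where

$$\beta_k=2^{-k-2}\sum_{u\ge1}\lambda_u\big(1-e^{-\lambda_uL^2/2}\big)\in\Big[\frac{2^{-k}}{12L},\frac{2^{-k}}{4L}\Big]. \tag{7}$$

This rate is symmetric in $i$ and $j$.

The *oscillation* of a stream on $I$ is its largest absolute deviation from its mean over subintervals of $I$. Let $\Xi(I)$ be the sum of the oscillations of all $X_j$, $X_j'$ and $Y_{kij}$. Let $\Xi_n(I)$ be the same sum without the levels $k>n$.

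**Lemma 2 (Fluctuations).** For $q\ge2$ and $|I|\ge1$, we have $\|\Xi(I)\|_q\le C_q\sqrt{|I|}$.

**Lemma 3 (Coarse workload bound).** $\limsup_{t\to\infty}\|V(t)\|_4\le C\epsilon^{-1}\big(1+(\epsilon L)^{-3}\big)$.

### 5.2 Proof of the Upper Bound (Theorem 3)

Fix $t$ and let $J=[t-L^2,t]$. For $m\ge1$, put $T_m=64^mL^2$ and $D_m=T_m+\ell_{20m}+L^2$. Let $\mathcal G_m$ be the event that the following three conditions hold.

- (G1) $\Xi_{20m}[t-T_m,t]\le\ell_m$.
- (G2) Linked followers of levels above $20m$ bring at most $\ell_m$ work in $[t-T_m,t]$.
- (G3) $\sigma<t-D_m$.

The next lemma is the main step. It says that a server can idle only when the whole system has little work.

**Lemma 4 (Idleness).** There are constants $m_0$, $c_1\le1$ and $C$ with the following property. If $m\ge m_0$, $\epsilon L\le c_12^{-m}$ and $\mathcal G_m$ holds, then $V(s)\le C\ell_m$ at every $s\in J$ with $U(s)>0$.

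**Lemma 5 (Exceptional events).** Let $\epsilon L\le1$ and fix a constant $C'$. Then

$$\limsup_{t}\mathbb P(\mathcal G_m^c)\le C2^{-18m},\qquad\limsup_t\mathbb P\big(\mathcal G_m^c,\ V^\circ(t)\le C'\ell_m\big)\le C\epsilon L\,2^{-14m}.$$

The lemmas are proved in Appendix B. We now deduce the theorem.

If $\epsilon L>c_12^{-m_0}$, Lemma 3 gives $\bar Q\le C/\epsilon$, which suffices. Otherwise let $m_*\ge m_0$ be the largest $m$ with $\epsilon L\le c_12^{-m}$.

Job sizes have mean one and second moment two, so

$$\tfrac12\tfrac{d}{dt}\mathbb EV^2=\lambda-\epsilon\,\mathbb EV+\mathbb E[VU].$$

Put $F=\int_JV(s)U(s)\,ds$. Averaging over time gives

$$\Psi\le\frac1{\epsilon L^2}\limsup_{t\to\infty}\mathbb EF. \tag{8}$$

Let $Z$ be the supremum of $V(s)$ over $s\in J$ with $U(s)>0$, and let $Z=0$ if there is no such $s$. Conservation of work reads

$$V(s')-V(s)=X[s,s')-(s'-s)+\int_s^{s'}U. \tag{9}$$

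Since $\epsilon L^2\le L$, this implies

$$F\le Z\big(Z+L+\Xi_0(J)\big),\qquad Z\le V(t)+L+\Xi_0(J). \tag{10}$$

Suppose that $F>0$ and that $\mathcal G_m$ holds for some $m\in[m_0,m_*]$. Lemma 4 and (10) give $F\le C\ell_m^2$. Also $V^\circ\le V\le C\ell_m$ at some time in $J$, so $V^\circ(t)\le C\ell_m$ by (G1).

Split according to the smallest such $m$. For $m=m_0$, use (6). For larger $m$, the event $\mathcal G_{m-1}$ fails, so Lemma 5 applies. As $t\to\infty$, these cases contribute at most

$$C\sum_{m\ge m_0}\ell_m^2\,\epsilon L\,2^{-14m}=C\epsilon L^3\sum_{m\ge m_0}2^{-6m}\le C\epsilon L^3$$

to $\mathbb EF$.

In the remaining case, $\mathcal G_{m_*}$ fails. Since $\epsilon L\asymp2^{-m_*}$, Lemmas 2 and 3 and (10) give $\limsup_t\|F\|_2\le CL^22^{8m_*}$. By Cauchy–Schwarz and Lemma 5, this case contributes at most

$$CL^22^{8m_*}2^{-9m_*}\le C\epsilon L^3 .$$

Now (8) gives $\Psi\le CL$. ∎

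## 6 Concluding Remarks

The value of private feedback is governed by the single number $L$. In heavy traffic with $\epsilon L\to\infty$, no policy improves on random routing to first order, so the benchmark of [1] is the right one. With $\epsilon L\to0$, dispatchers that know neither the service rates nor any queue length can do as well, to first order, as a central dispatcher with full information.

Several questions remain open. Our constants depend on the servers, and the upper-bound constant grows at least exponentially with $K$. In the critical window $\epsilon L\asymp1$, we show that the optimum lies strictly between the pooled cost and OWR, but we do not identify its limit. Finally, we treat long-run cost and do not bound the transient regret of Algorithm 1.

## A Proof of Theorem 2

### A.1 Random routing is optimal when $\epsilon L\to\infty$

Use the construction of Section 3.1. It suffices to consider extended policies with $\bar Q\le K/\epsilon$. Since $\mathbb EQ(t)$ is Lipschitz and has bounded time averages, $\mathbb EQ(T)=o(T)$.

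For each system, choose horizons $T\to\infty$ along which $\mathbb EA_j(0,T]/T\to x_j$ for all $j$. Then $x_j\ge\lambda_0\mu_j$. The numbers $r_j=\mu_j-x_j$ are nonnegative and sum to $\epsilon$. Pass to a subsequence of systems on which $r_j/\epsilon\to d_j$.

Write $\langle\cdot\rangle$ for expectation when $t$ is uniform on $[0,T]$. In each system, take $T$ large enough that end effects are negligible. Fix a server $j$ and a finite set $\mathcal Y\subset[0,\infty)$ containing $0$. Put $H=\epsilon^{-2}\max\mathcal Y$, so that $H\le L^2$ eventually. Let $\mathcal F$ contain $t$, the seed and the history up to $t-H$.

**Removing the feedback.** Assign to each job in $(t-H,t]$ the destination it would receive if its dispatcher had no earlier job present since $t-H$. If the dispatcher has a job present at $t-H$, assign server 1. Cross traffic keeps its destination. Given $\mathcal F$, the jobs assigned to $j$ form an inhomogeneous Poisson process $B_j$, independent of the service epochs after $t-H$.

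Let $R$ count the jobs whose assigned and true destinations differ. A difference requires one of two things.

- The job has a predecessor from the same dispatcher within time $2L^2$. The mean number of such jobs is at most $H\phi(2L^2)\le2H/L$.
- Some job older than $L^2$ is present at $t-H$. Then $Q_i(t-H-L^2)$ exceeds an independent Poisson variable of mean $\mu_iL^2$, for some $i$. This event lies in $\mathcal F$, and by Markov's inequality it has probability at most $C/(\epsilon L^2)$.

Hence

$$\langle R\rangle\le \frac{2H}L+\frac{CH}{\epsilon L^2}=o(1/\epsilon).$$

Let $m(y)=\mathbb E[B_j(t-y,t]\mid\mathcal F]$. On an enlarged space, $B_j(t-y,t]=\Pi(m(y))$ for a unit Poisson process $\Pi$ independent of $\mathcal F$ and of the later epochs. For $y\le H$,

$$\langle m(y)\rangle=x_jy+o(1/\epsilon),\qquad\langle|m(y)-x_jy|\rangle=O(1/\epsilon). \tag{11}$$

The first estimate follows from the bound on $R$. For the second, note that $(A_j-S_j)(t-y,t]$ equals $Q_j(t)-Q_j(t-y)$ minus the number of unused epochs. That number has mean $r_jy+o(1)$. Thus $\langle|(B_j-S_j)(t-y,t]|\rangle=O(1/\epsilon)$. Conditional Jensen and $r_jy=O(1/\epsilon)$ give the claim.

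**Comparing with constant rates.** Let $y^*$ maximize $\Pi(x_jy)-S_j(t-y,t]$ over $y\in\epsilon^{-2}\mathcal Y$, and let $M$ be the maximum. Write $\tilde\Pi(z)=\Pi(z)-z$. Since $Q_j(t)\ge(A_j-S_j)(t-y^*,t]$,

$$Q_j(t)\ge M+\big[m(y^*)-x_jy^*\big]+\big[\tilde\Pi(m(y^*))-\tilde\Pi(x_jy^*)\big]-R .$$

The maximizer $y^*$ is independent of $\mathcal F$. By (11), the first bracket therefore has mean $o(1/\epsilon)$. The second bracket has mean absolute value at most

$$\sum_{y\in\epsilon^{-2}\mathcal Y}\langle|m(y)-x_jy|\rangle^{1/2}=O(\epsilon^{-1/2}).$$

Let $W$ be a standard Brownian motion. The central limit theorem and Fatou's lemma give

$$\liminf\epsilon\langle Q_j\rangle\ge\mathbb E\max_{y\in\mathcal Y}\big(\sqrt{2\mu_j}\,W(y)-d_jy\big).$$

As $\mathcal Y$ increases to a dense set, the right side increases to $\mu_j/d_j$. So every $d_j$ is positive, and $\liminf\epsilon\bar Q\ge\sum_j\mu_j/d_j$.

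Random routing with the flows $x_j$ is feasible, and $\epsilon$ times its cost tends to the same sum. The argument applies to every subsequence, which proves (a). ∎

### A.2 Random routing is suboptimal when $\epsilon L$ is bounded

Here constants may also depend on the bound on $\epsilon L$. Put $\tau=\epsilon^{-2}$. Monotonicity and concavity of $\phi$ give $\phi(\tau)\ge c\epsilon$.

Let $x_j$ be the OWR flows and $r_j=\mu_j-x_j$. Since $\mathrm{OWR}\le K/\epsilon$, we have $c\epsilon\le r_j\le\epsilon$. Let all dispatchers use the same OWR routing vector. Number the servers so that server 1 receives at least a fraction $1/K$ of their jobs.

**The modified policy.** Fix a large $\alpha$, then a small $\delta$, and put $a=\alpha/\epsilon$. Take $\epsilon$ small enough that $a\le\tau$ and $\epsilon\le\delta$.

A job that a dispatcher would send to server 1 becomes a scout with probability $1/2$ and a follower with probability $\rho$. A follower at time $t$ is linked to the latest scout of its dispatcher in $[t-a-\tau,t-a)$, if there is one. It is diverted to server 2 if that scout's response time exceeds $a$. Since $\phi(\tau)\ge c\epsilon$, we can choose $\rho\le1/2$ so that linked followers have rate $\delta\epsilon$.

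Given the scouts, linked followers have intensity $b(t)=\sum_ub_u\mathbf 1_{E_u}$. Here $b_u$ is the follower rate of $u$, and $E_u$ is the event that its window contains a scout. These events are independent, and $b_u\le C\delta\epsilon$ by (2). Hence $\|b(t)\|_q\le C_q\delta\epsilon$.

The linked work $Y$ therefore satisfies $\|Y(I)\|_q\le C_q\delta\epsilon|I|$ for $|I|\ge\tau$. The block argument of Appendix B.2, with blocks of length $\tau$, bounds the $q$-norm of its oscillation by $C_q\sqrt{|I|}$.

**The workloads change little.** Let $V^0_j$ be the stationary OWR workloads built from the same jobs. Let $\Theta$ be the least number $2^i\tau$, with $i\ge2$, that has the following property. For $j=1,2$, the OWR input to $j$ plus $Y$ is less than $\mu_j(s-v)$ on every interval $[v,s)$ with $v\le t-\Theta$ and $s\in[t-2\tau,t]$.

For small $\delta$, the mean net input rate is at most $-c\epsilon$. The oscillation bounds then give $\mathbb P(\Theta>2^i\tau)\le C_q2^{-iq/2}$. A workload is a supremum of net inputs, so when $\Theta\le t$,

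$$\Delta:=\max_{j=1,2}\ \sup_{s\in[t-2\tau,t]}|V_j(s)-V_j^0(s)|\le Y[t-\Theta,t].$$

Summing over the values of $\Theta$ with Hölder's inequality gives $\limsup_t\|\Delta\|_4\le C\delta/\epsilon$.

**Diversions reduce the cost.** Define a probability measure $\hat{\mathbb P}$ by giving dispatcher $u$ and the sample path the weight $b_u\mathbf 1_{E_u}\,d\mathbb P/(\delta\epsilon)$. Let $s'$ be the arrival time of the scout of $u$. The density of the path under $\hat{\mathbb P}$ is $b(t)/(\delta\epsilon)$, which is bounded in mean square.

The drift of $\sum_jV_j^2/(2r_j)$ gives

$$\bar Q\le\mathrm{OWR}+\delta\epsilon\limsup_t\hat{\mathbb E}[g\mathbf 1_{\mathcal D}], \tag{12}$$

where

$$g=\frac{V_2(t)+1}{r_2}-\frac{V_1(t)+1}{r_1},\qquad\mathcal D=\{V_1(s'+)>\mu_1a\}.$$

Let $g^0$ be $g$ computed from $V^0$, and let $\mathcal D^0=\{V_1^0(s')>\mu_1a\}$.

Selecting the latest scout conditions only the input to server 1 from time $s'$ onward. So, under $\hat{\mathbb P}$, the variables $V_1^0(s')$ and $V_2^0(t)$ are independent and have their stationary laws. They are also independent of the OWR net input to server 1 on $[s',t)$. By the density bound, that net input has mean at least $-C/\epsilon$. For large $\alpha$, it follows that

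$$\hat{\mathbb P}(\mathcal D^0)\ge\tfrac12e^{-\alpha},\qquad\hat{\mathbb E}[g^0\mid\mathcal D^0]\le\frac{C-\mu_1\alpha}{\epsilon^2}\le-\frac1{\epsilon^2}.$$

The law of $V^0_1(s')$ has density at most $C\epsilon$ on $(0,\infty)$. Also, $\Delta$ plus the scout's size exceeds $\sqrt\delta/\epsilon$ with probability at most $C\sqrt\delta$. Thus $\hat{\mathbb P}(\mathcal D\triangle\mathcal D^0)\le C\sqrt\delta$. By Cauchy–Schwarz,

$$\limsup_t\hat{\mathbb E}[g\mathbf 1_{\mathcal D}]\le\epsilon^{-2}\big(-\tfrac12e^{-\alpha}+C\delta^{1/4}\big).$$

For small fixed $\delta$, (12) gives $\bar Q\le\mathrm{OWR}-c/\epsilon$. ∎

## B Proofs of the Lemmas Required for Theorem 3

### B.1 Proof of Lemma 1

Constants in this proof may depend on the whole instance. Put $n'=\mu_{\min}n/3$. Except with probability $Ce^{-cn}$, the work arriving by time $n'$ is at most $2n'$. By FCFS, all of these jobs then leave by time $n$.

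The uniform draws in step 1 give each dispatcher at least $c\sqrt n$ such jobs at each server, except with probability $Ce^{-c\sqrt n}$. The sizes of the successive jobs sent by $u$ to $j$ are independent exponentials, because a job's destination does not depend on its size.

Apply a Chernoff bound and sum over all sample sizes above $c\sqrt n$. Except with probability $Ce^{-c\sqrt n}$, at all times after $n$ the distribution function of every default server is within $\eta\epsilon\mu_{\min}$ of that of $\boldsymbol\mu$. In that case type $j\ge1$ implies default server $j$.

Finally, $V^\circ\le V$ from the first nonnegative time at which $V^\circ=0$, and this time has all moments. ∎

### B.2 Proof of Lemma 2

For the compound Poisson streams $X_j$ and $X_j'$, the bound follows from the inequalities of Rosenthal and Doob.

Fix $k,i,j$, and first take $1\le|I|\le L^2$. Only dispatchers with a scout in a fixed interval of length $2L^2$ contribute to $Y_{kij}(I)$. Their total rate $\Lambda$ is a sum of independent terms. Each term is at most $1/L$ by (2), and $\mathbb E\Lambda\le\phi(L^2)=1/L$. Thus $\mathbb E(L\Lambda)^q\le C_q$.

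Given the scouts, $Y_{kij}(I)$ is dominated by a compound Poisson variable of mean $z=2^{-k}\Lambda|I|$. Its $q$th moment is at most $C_q(z+z^q)$. Therefore

$$\|Y_{kij}(I)\|_q\le C_q2^{-k/q}(1+|I|/L)\le C_q2^{-k/q}\sqrt{|I|}.$$

The same bound holds for the oscillation on $I$.

Cover a longer interval by $n\le2|I|/L^2$ blocks of length $L^2$. Scouts and followers are independent Poisson processes, and nonadjacent blocks use disjoint parts of each. So the totals of the even blocks are independent, as are those of the odd blocks.

By Rosenthal and Doob, the largest centered partial sum has $q$-norm at most $C_q2^{-k/q}L\sqrt n$. Incomplete blocks add at most $C_q2^{-k/q}Ln^{1/q}$. Summing over $k,i,j$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Let $k_*\ge0$ be the least integer with $\sum_{k\ge k_*}\beta_k\le\eta\epsilon$. Put $b=\ell_{k_*}$ if $k_*\ge1$, and $b=0$ otherwise. By (7), $b\le CL(\epsilon L)^{-4}$.

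Fix $j$, and let $s$ be the last time in $[0,t]$ with $V_j(s)\le b$. A follower of level below $k_*$ can follow a scout to $j$ only if that scout arrived by time $s$. Such a follower arrives by time $s+b+L^2$. When $k_*\ge1$, the mean linked work over an interval of this length is at most $(b+L^2)/(2L)\le b$.

Every other job sent to $j$ after $\sigma$ has type $j$, has type $0$, or is linked with level at least $k_*$. These streams have total rate at most $\lambda\mu_j+3\eta\epsilon\le\mu_j-2\eta\epsilon$. Server $j$ is busy on $(s,t]$, so

$$V_j(t)\le2b+\Gamma+\big(X[0,\sigma]-\eta\epsilon(t-\sigma)^+\big)^+,\qquad\Gamma=\sup_{v\ge0}\big(\Xi[t-v,t]-\eta\epsilon v\big).$$

The last term in the bound tends to zero in the $4$-norm, by Lemma 1 and dominated convergence.

Put $\xi_i=\Xi[t-2^i\epsilon^{-2},t]$ and $z_i=\eta2^{i-1}/\epsilon$. Then $\Gamma\le\xi_0+\sum_{i\ge1}\xi_i\mathbf 1\{\xi_i\ge z_i\}$. By Lemma 2, the $i$th summand has $4$-norm at most $\|\xi_i\|_{12}^3/z_i^2\le C2^{-i/2}/\epsilon$. Hence $\|\Gamma\|_4\le C/\epsilon$. ∎

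### B.4 Proof of Lemma 4

We go backward in time from an idle moment, and repeatedly enlarge a set of servers that holds little work. The argument uses only levels $n\le m+C$ and times within $C32^mL^2$ of $t$. For large $m_0$, we thus have $n\le20m$, and these times lie in $[t-T_m,t]$. By (G3), all scouts used at levels up to $20m$ arrived after $\sigma$.

**Step 1: workloads move slowly.** The work sent to $j$ in an interval $I$ differs from $X_j(I)$ by at most $X_0(I)$ plus the linked work in $I$. Let $|I|\le L^2$. By (7), (G1), (G2) and $\epsilon L\le1$, this work differs from $\mu_j|I|$ by at most $2L+2\ell_m\le4\ell_m$. Therefore

$$|V_j(s)-V_j(s')|\le4\ell_m\qquad\text{when }|s-s'|\le L^2. \tag{13}$$

**Step 2: scouts separate long queues from short ones.** Put $\gamma=\mu_{\min}/16$, and let $n$ satisfy $\gamma\ell_n\ge5\ell_m$. Consider a linked follower of level $k\le20m$ that arrives at time $s$ and whose scout has type $j\ge1$. We claim:

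(i) If $k\le n$ and $V_j(s)>2\ell_n$, it does not follow the scout.

(ii) If $k\ge n$ and $V_j(s)<\gamma\ell_n$, it follows the scout.

Let $s'\in[s-L^2,s)$ be the scout's arrival time plus $\ell_k$.

For (i), suppose the scout has left by $s'$. By FCFS, $V_j(s')$ consists of work that arrived after the scout. Hence $V_j(s')\le\ell_n+\ell_m$, and (13) gives $V_j(s)\le2\ell_n$.

For (ii), suppose the scout has not left by $s'$. Then no later arrival to $j$ has begun service, so

$$V_j(s')\ge X_j'(s'-\ell_n,s')\ge2\gamma\ell_n-\ell_m .$$

Now (13) gives $V_j(s)\ge\gamma\ell_n$.

**Step 3: a set of short queues fills up.** Let $\mathcal A$ be a nonempty proper set of servers. Write $V_{\mathcal A}$, $\mu_{\mathcal A}$ and $U_{\mathcal A}$ for its total workload, speed and unused capacity. Suppose that throughout an interval $I$,

$$V_{\mathcal A}<\gamma\ell_n\qquad\text{and}\qquad V_i>2\ell_n\ \text{ for all servers }i\notin\mathcal A. \tag{14}$$

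In the next display, $j$ ranges over $\mathcal A$ and $i$ over the other servers. By Step 2 and (G2), the work sent to $\mathcal A$ in $I$ is at least

$$\sum_jX_j(I)+\sum_{k=n}^{20m}\sum_{i,j}Y_{kij}(I)-\sum_{k=n+1}^{20m}\sum_{i,j}Y_{kji}(I)-\sum_{k=0}^{20m}\sum_jY_{kj0}(I)-\ell_m .$$

The means of $Y_{kij}$ and $Y_{kji}$ cancel for $k>n$. By (G1), the work is therefore at least

$$\big(\mu_{\mathcal A}-2\epsilon+\tfrac14\mu_{\min}^2\beta_n\big)|I|-2\ell_m\ \ge\ \Big(\mu_{\mathcal A}+\frac{c\,2^{-m}}L\Big)|I|-2\ell_m . \tag{15}$$

The last inequality uses $n\le m+C$ and holds for small $c_1$.

**Step 4: enlarging the set.** Suppose that $V_{\mathcal A}(s_0)\le a$, where $a\le C\ell_m$. Let $n$ be the least level with $\gamma\ell_n\ge a+5\ell_m$. Move $s$ backward from $s_0$. As long as (14) holds on $(s,s_0]$, inequality (15) gives

$$V_{\mathcal A}(s)+\int_s^{s_0}U_{\mathcal A}+\frac{c\,2^{-m}}L(s_0-s)\le a+2\ell_m<\gamma\ell_n. \tag{16}$$

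Workloads are left-continuous and have no upward jumps in reverse time. So (16) prevents the first condition in (14) from failing. It also shows that (14) cannot persist for longer than $C32^mL^2$.

Hence, within that time, there is a latest $s_1\le s_0$ at which some server $i\notin\mathcal A$ has $V_i(s_1)\le2\ell_n$. Then

$$V_{\mathcal A\cup\{i\}}(s_1)\le a+2\ell_m+2\ell_n\le C(a+\ell_m).$$

The servers outside $\mathcal A$ are busy on $(s_1,s_0]$. Thus (16) also gives $\int_{s_1}^{s_0}U\le a+2\ell_m$.

**Step 5: conclusion.** Let a server be idle at $s\in J$. Start with that server and $a=0$, and apply Step 4 a total of $K-1$ times. We reach a time $s_*\le s$ with $V(s_*)\le C\ell_m$ and $\int_{s_*}^sU\le C\ell_m$. By (9) and (G1), $V(s)\le C\ell_m$. ∎

### B.5 Proof of Lemma 5

The probability that (G3) fails tends to zero by Lemma 1.

**Failure of (G2).** By (7) and Markov's inequality, (G2) fails with probability at most

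$$\frac{CT_m2^{-20m}}{L\ell_m}=C2^{-18m}.$$

Adding a job to the marked Poisson input cannot decrease the total linked work at any level, and cannot decrease $V^\circ(t)$. So the failure of (G2) is an increasing event, and $\{V^\circ(t)\le C'\ell_m\}$ is a decreasing event.

The Harris–FKG inequality [11, Theorem 20.4] implies that an increasing and a decreasing event of a Poisson process are nonpositively correlated. By (6), the joint probability is at most $C2^{-18m}\epsilon\ell_m=C\epsilon L\,2^{-14m}$.

**Failure of (G1).** Call this event $\mathcal B$. Since $\sqrt{T_m}=2^{-m}\ell_m$, Lemma 2 gives $\mathbb P(\mathcal B)\le C_q2^{-qm}$ for every $q\ge2$.

Let $\xi$ be the oscillation of $X$ on $[t-D_m,t]$. Both $\mathcal B$ and $\xi$ depend only on jobs arriving in this interval, so they are independent of $V^\circ(t-D_m)$. Moreover,

$$V^\circ(t-D_m)\le V^\circ(t)+\epsilon D_m+\xi .$$

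Using (6), $D_m\le3\cdot2^{80m}L^2$ and $\epsilon L\le1$, we obtain

$$\mathbb P\big(\mathcal B,\ V^\circ(t)\le C'\ell_m\big)\le\epsilon\,\mathbb E\big[(1+C'\ell_m+\epsilon D_m+\xi)\mathbf 1_{\mathcal B}\big]\le C_q\,\epsilon L\,2^{80m-qm/2}.$$

Taking $q=200$ completes the proof. ∎
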